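# The asymptotic size of optimal enclosures in continuous global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Multiobjective branch-and-bound methods terminate with an enclosure of the nondominated set whose width is below a tolerance $\varepsilon$. We determine how many bounds such an enclosure needs. For every fixed continuous problem with $m\ge2$ objectives and a nonempty compact feasible set, the least number of lower bounds, of upper bounds, or of attainable points is $(C+o(1))\,\varepsilon^{-(m-1)}$ as $\varepsilon\to0$. Here $C$ is the product of $(m-1)!$, the translative covering density of the $(m-1)$-simplex, and an explicit integral of the local trade-off weights. Neither smoothness nor convexity is needed. For $C>0$ we also find the limit distribution of optimal bounds. A parallel law holds for the volume of an enclosure, that is, for the hypervolume indicator. We compute its constant for $m\le3$ and in the limit $m\to\infty$. As a consequence, the asymptotic lower bound on the covering density of simplices improves from about $0.368\,m$ to about $0.561\,m$.

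**Keywords** Multiobjective optimization · Global optimization · Enclosure · Hypervolume indicator · Covering density

## 1 Introduction

We study how economically one can enclose the nondominated set of

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X. \tag{MOP}$$

The function $f$ has $m\ge2$ components, $f$ and $g$ are continuous, $X$ is a box, and the feasible set $M$ is nonempty. These are the only standing assumptions. Throughout we put $d=m-1$.

The branch-and-bound framework of Eichfelder, Kirst, Meng and Stein [8] places the nondominated set $Y_N$ between finitely many lower and upper bounds. It stops once the width of this enclosure is below $\varepsilon$. The final remarks of [8] point to the behavior of enclosures for vanishing width and anticipate an effort exponential in $m$. The limit sets were later studied in [9]. Our question is quantitative: how many bounds does a given problem require, and where do they belong?

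Earlier answers are of two kinds. The first kind applies to any number of objectives but does not identify the optimal size. For objective values in $[0,1]$, the grid of Papadimitriou and Yannakakis [17] needs about $\varepsilon^{-d}$ points, and the algorithms in [7] come within certain factors of the optimum. Comparisons between the width and other quality measures are given in [20].

The second kind is sharp but restricted to two objectives [1,3] or to special fronts [24]. In particular, the limit density of hypervolume-optimal points was derived for smooth biobjective fronts in [1], and a formula for general $m$ was conjectured in [2].

We prove sharp laws for every $m$ and every problem MOP. Let $\nu\ge0$ be the unit normal of the boundary of $f(M)+\mathbb R^m_+$, which exists almost everywhere, and put

$$\mathcal A=\int_{Y_N}\frac{\nu_1\cdots\nu_m}{\|\nu\|_1^{\,d}}\,d\mathcal H^d,\qquad \mathcal B=\int_{Y_N}(\nu_1\cdots\nu_m)^{1/m}\,d\mathcal H^d, \tag{1}$$

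where $\mathcal H^d$ is surface measure. Let $N(\varepsilon)$ be the least number of lower bounds in an enclosure of width at most $\varepsilon$. Let $\Delta(k)$ be the least volume of an enclosure whose upper bounds are generated by $k$ attainable points. We show

$$\lim_{\varepsilon\to0}\varepsilon^dN(\varepsilon)=d!\,\vartheta_d\,\mathcal A,\qquad \lim_{k\to\infty}k\,\Delta(k)^d=d!\,\eta_d\,\mathcal B^m. \tag{2}$$

The constant $\vartheta_d$ is the translative covering density of the $d$-simplex, and $\eta_d$ also depends only on $d$. If the integrals in (1) are positive, their normalized integrands are the limit densities of optimal configurations. The second one is the density conjectured in [2].

Regarding the constants, we prove $\eta_2=25/54$, $\eta_d\to\exp(-\gamma)$ with Euler's constant $\gamma$, and $\vartheta_d\ge m\eta_d$. For large $d$ this improves the recent bound $\vartheta_d\ge m(d/m)^d\sim m\exp(-1)$ from [25]. We also identify the hardest problems with values in the unit cube, exactly for the volume and asymptotically in $m$ for the width.

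The laws (2) are counterparts of the theorems of Zador on quantization [23] and of Gruber on polytopal approximation of smooth convex bodies [11]. The strategy of reducing to a flat local problem comes from that literature. Here the relevant distance is asymmetric, may degenerate, and has a local shape that varies only measurably.

Section 2 introduces the notation and the local geometry. Sections 3 and 4 prove the law for the width, the latter by means of a thinning algorithm. Section 5 treats the volume, Sect. 6 the constants, and Sect. 7 the worst case. Section 8 gives two examples, and Sect. 9 states what remains open.

## 2 Preliminaries

### 2.1 Enclosures and their size

Inequalities between vectors are componentwise, and $e$ is the all ones vector. Put $Y=f(M)$ and $P=Y+\mathbb R^m_+$. Since $Y$ is compact, $P$ is closed and equals $Y_N+\mathbb R^m_+$.

Following [8], nonempty compact sets $LB,UB\subseteq\mathbb R^m$ define an *enclosure* if

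$$Y_N\subseteq E(LB,UB):=(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+).$$

Its *width* is the largest value of $\min_j(p_j-\ell_j)$ over all $\ell\in LB$, $p\in UB$ with $\ell\le p$. Thus the width is at most $\varepsilon$ exactly if no such pair satisfies $\ell+\varepsilon e<p$.

Fix a box $Z=[\underline z,\overline z]$ with $Y\subseteq\operatorname{int}Z$. Let $\mathcal F\subseteq Y$ be finite and stable, that is, free of comparable pairs. Its *local upper bounds* form a finite set $\mathrm{lub}(\mathcal F)\subseteq Z$ with two properties [8,16]:

- A point $z\in\operatorname{int}Z$ satisfies $z<p$ for some $p\in\mathrm{lub}(\mathcal F)$ if and only if $z\notin\mathcal F+\mathbb R^m_+$.
- We have $Y_N\subseteq\mathrm{lub}(\mathcal F)-\mathbb R^m_+$.

We call $\mathcal F$ an *$\varepsilon$-approximation* if $Y\subseteq\mathcal F-\varepsilon e+\mathbb R^m_+$. The next lemma links this notion to the width (see also [20]).

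**Lemma 2.1** *If $\mathcal F$ is an $\varepsilon$-approximation, then $E(\mathcal F-\varepsilon e,\mathrm{lub}(\mathcal F))$ is an enclosure of width at most $\varepsilon$. Conversely, if $Y+\varepsilon e\subseteq\operatorname{int}Z$ and some enclosure $E(LB,\mathrm{lub}(\mathcal F))$ has width at most $\varepsilon$, then $\mathcal F$ is an $\varepsilon$-approximation.*

*Proof* No element of $\mathcal F$ lies strictly below a local upper bound, which gives the first claim. For the second, suppose that $y\in Y$ and $y+\varepsilon e\notin\mathcal F+\mathbb R^m_+$. Then $\ell+\varepsilon e\le y+\varepsilon e<p$ for some $\ell\in LB$ and $p\in\mathrm{lub}(\mathcal F)$, a contradiction. □

Let $N_{\mathcal F}(\varepsilon)$ be the least cardinality of an $\varepsilon$-approximation. Let $N_{LB}(\varepsilon)$ and $N_{UB}(\varepsilon)$ be the least cardinalities of $LB$ and of $UB$, respectively, over all enclosures of width at most $\varepsilon$. Lemma 2.1 yields $N_{LB}\le N_{\mathcal F}$.

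Among the enclosures with upper bounds $\mathrm{lub}(\mathcal F)$, the smallest is $E(Y,\mathrm{lub}(\mathcal F))$. Its volume is

$$\Delta(\mathcal F)=\operatorname{vol}\big((P\cap Z)\setminus(\mathcal F+\mathbb R^m_+)\big).$$

This is the difference between the hypervolume indicators of $Y$ and $\mathcal F$ for the reference point $\overline z$. We put $\Delta(k)=\inf_{|\mathcal F|\le k}\Delta(\mathcal F)$.

### 2.2 Local trade-off weights

The Tammer–Weidner functional

$$\varphi(z)=\min\{t\mid z+te\in P\}=\min_{y\in Y}\max_j\,(y_j-z_j)$$

is Lipschitz continuous and nonincreasing, and it satisfies $\varphi(z+te)=\varphi(z)-t$. For $y\in\mathbb R^m$ and $v\in\mathbb R^d$ define

$$\operatorname{pr}y=(y_1-y_m,\dots,y_d-y_m),\qquad b(v)=(v,0)+\varphi(v,0)\,e .$$

The map $b$ parametrizes $\partial P$. For $y\in P$ we have $b(\operatorname{pr}y)\le y$, with equality for $y\in Y_N$.

By Rademacher's theorem, $\lambda(v):=-\nabla\varphi(b(v))$ exists for almost every $v$. Its entries are nonnegative and sum to one. We put

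$$\omega(v)=\lambda_1(v)\cdots\lambda_m(v),$$

and $\omega(v)=0$ where $\lambda$ is undefined. The map $(v,t)\mapsto(v,0)+te$ preserves volume. Hence on $\partial P$ we have $\lambda=\nu/\|\nu\|_1$ and $dv=\|\nu\|_1\,d\mathcal H^d$.

We shall use the directed distance

$$\rho(u,v):=\max_j\,(b_j(u)-b_j(v))=\max\{0,u_1-v_1,\dots,u_d-v_d\}+\varphi(u,0)-\varphi(v,0) \tag{3}$$

and its flat model

$$\kappa_\lambda(x)=\sum_{j\le d}\lambda_jx_j-\min\{0,x_1,\dots,x_d\}.$$

**Lemma 2.2**

*(a) If $\omega(v)>0$, then $b(v)\in Y_N$.*

*(b) The function $\rho$ satisfies the triangle inequality, is additive along line segments, and obeys $0\le\rho(u,v)\le2\|u-v\|_\infty$.*

*(c) If $\lambda=\lambda(v)$ exists, then $\varepsilon^{-1}\rho(v+\varepsilon x,v+\varepsilon x')\to\kappa_\lambda(x'-x)$ as $\varepsilon\to0$, uniformly for bounded $x,x'$.*

*Proof* (a) Choose $y\in Y_N$ with $y\le b(v)$. On the segment between these points, $\varphi\le0$ holds because the segment lies in $P$, and $\varphi\ge0$ holds by monotonicity. Hence $\lambda(v)^\top(b(v)-y)=0$, which forces $b(v)=y$.

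(b) The triangle inequality and the additivity follow from the two expressions in (3). We have $\rho\ge0$ since $b(u)<b(v)$ is impossible. Moreover, $\rho(u,v)+\rho(v,u)\le2\|u-v\|_\infty$.

(c) This follows from (3) and differentiability. □

By part (a), $\omega$ has bounded support, and (1) becomes

$$\mathcal A=\int_{\mathbb R^d}\omega\,dv,\qquad\mathcal B=\int_{\mathbb R^d}\omega^{1/m}\,dv .$$

From $\kappa_\lambda(\operatorname{pr}y)=\lambda^\top y-\min_jy_j$ we obtain

$$K_\lambda:=\{x\mid\kappa_\lambda(x)\le1\}=\operatorname{pr}\{y\ge0\mid\lambda^\top y\le1\}.$$

Write $W_L=[-L/2,L/2]^d$. We always have $K_\lambda\supseteq W_1$. For $\lambda>0$, the set $K_\lambda$ is the simplex whose vertices are the projected unit vectors divided by the respective $\lambda_j$. Splitting it at the origin gives

$$\operatorname{vol}K_\lambda=\frac1{d!}\sum_j\prod_{i\ne j}\frac1{\lambda_i}=\frac1{d!\,\lambda_1\cdots\lambda_m}. \tag{4}$$

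If some $\lambda_j$ vanishes, then $K_\lambda$ contains simplices of arbitrarily large volume with the origin in their interior, namely $\operatorname{pr}\{y\ge0\mid(\lambda+se)^\top y\le1\}$ for small $s>0$.

### 2.3 Two constants

A set $C\subseteq\mathbb R^d$ is *periodic* if it is a nonempty finite union of translates of a full-rank lattice. Let $\sigma(C)$ be its number of points per unit volume. For a $d$-simplex $K$, let $h(t)$ be the proportion of space outside $C+tK$, and put $\mu(C,K)=\int_0^\infty h(t)\,dt$. If $0\in K$, then $\mu(C,K)$ is the mean over $x$ of the least $t\ge0$ with $x\in C+tK$.

Taking infima over periodic sets, we define

$$\vartheta_d=\inf\{\sigma(C)\operatorname{vol}K\mid C+K=\mathbb R^d\},\qquad \eta_d=\inf\ \sigma(C)\operatorname{vol}(K)\,\mu(C,K)^d .$$

Translating $K$ does not change $h$. By affine invariance, neither constant depends on $K$. The number $\vartheta_d$ is the usual translative covering density of the simplex.

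## 3 Lower bounding the size of an enclosure

An enclosure has to contain only $Y_N$, which may be totally disconnected, and its bounds need not be attainable. Nevertheless, near almost every point with $\omega>0$ its bounds produce a covering by simplices.

**Proposition 3.1** *Let $E(LB_\varepsilon,UB_\varepsilon)$ be enclosures of width at most $\varepsilon$, and let $O\subseteq\mathbb R^d$ be open. Then*

$$\liminf_{\varepsilon\to0}\ \varepsilon^d\,|\{\ell\in LB_\varepsilon\mid\operatorname{pr}\ell\in O\}|\ \ge\ d!\,\vartheta_d\int_O\omega\,dv .$$

*The same holds for $UB_\varepsilon$.*

*Proof* We work along a sequence $\varepsilon\to0$ and may assume that the cardinalities are finite. Let $v$ be a point of $\{\omega>0\}$ at which this set has Lebesgue density one, and put $\lambda=\lambda(v)$.

Rescale the image space by $y\mapsto(y-b(v))/\varepsilon$, so that the widths are at most one. Let $Y_\varepsilon$ be the image of $Y_N$. Every point $z$ of the hyperplane $H=\{z\mid\lambda^\top z=0\}$ is a limit of points of $Y_\varepsilon$. Indeed, there are $x_\varepsilon\to\operatorname{pr}z$ with $\omega(v+\varepsilon x_\varepsilon)>0$. The points $b(v+\varepsilon x_\varepsilon)$ belong to $Y_N$ by Lemma 2.2(a), and their rescaled images tend to $z$.

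Fix $z\in H$, points $y_\varepsilon\in Y_\varepsilon$ tending to $z$, and rescaled lower bounds $\ell_\varepsilon\le y_\varepsilon$. We claim that

$$\liminf\lambda^\top\ell_\varepsilon\ge-1. \tag{5}$$

Otherwise $\lambda^\top\ell_\varepsilon\le-1-s$ holds along a subsequence for some $s>0$. Choose $\ell'_\varepsilon$ on the segment from $\ell_\varepsilon$ to $y_\varepsilon$ with $\lambda^\top\ell'_\varepsilon=-1-s$. Since $\lambda>0$ and $\ell'_\varepsilon\le y_\varepsilon$, these points are bounded, and we may assume $\ell'_\varepsilon\to\ell'$. The point $\ell'+(1+s)e\in H$ is a limit of points $y'_\varepsilon\in Y_\varepsilon$. Eventually

$$\ell_\varepsilon+e\le\ell'_\varepsilon+e<y'_\varepsilon .$$

As $y'_\varepsilon$ lies below an upper bound, this contradicts the bound on the width and proves (5).

By (5), the points $\ell_\varepsilon$ are bounded. Each accumulation point $\ell$ satisfies $z-\ell\ge0$ and $\lambda^\top(z-\ell)\le1$, and therefore

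$$\operatorname{pr}z\in\operatorname{pr}\ell+K_\lambda. \tag{6}$$

Put $R=R(v)=3/\min_j\lambda_j$, so that $K_\lambda\subseteq\operatorname{int}W_R$. Let $n_\varepsilon(v)$ count the elements of $LB_\varepsilon$ whose projection lies in $v+\varepsilon W_L$. Suppose that $L>R$ and $n:=\liminf n_\varepsilon(v)<\infty$. Pass to a subsequence on which $n_\varepsilon(v)=n$ and the $n$ rescaled projections converge. By (6), the translates of $K_\lambda$ at their limits cover $W_{L-R}$. Repeating this covering periodically and using (4), we obtain

$$\liminf n_\varepsilon(v)\ge d!\,\vartheta_d\,\omega(v)\,(L-R(v))_+^d .$$

This inequality is trivial in the excluded cases.

For compact $O'\subseteq O$ and small $\varepsilon$ we have

$$L^{-d}\int_{O'}n_\varepsilon(v)\,dv\le\varepsilon^d\,|\{\ell\in LB_\varepsilon\mid\operatorname{pr}\ell\in O\}| .$$

Now apply Fatou's lemma, let $L\to\infty$, and let $O'$ exhaust $O$.

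After the convergence to $H$ was established, we used only the definitions of an enclosure and of its width. Reflecting the rescaled space through the origin therefore proves the claim for $UB_\varepsilon$. □

## 4 A thinning algorithm and the law for the width

The matching upper bound is constructive. Algorithm 1 thins out a finer approximation by solving covering problems of bounded size exactly, in the spirit of [13]. It needs no knowledge of $\lambda$ or $\vartheta_d$.

---

**Algorithm 1** Thinning of a provisional nondominated set

**Input:** MOP, box $Z$, tolerance $\varepsilon>0$, integer $L\ge10$.

1. Put $\delta=\varepsilon/L$ and compute a $\delta$-approximation $\mathcal F_0$.
2. Define $\varphi_0,b_0,\rho_0$ as in Sect. 2.2 with $\mathcal F_0$ in place of $Y$.
3. Tile $\mathbb R^d$ by cubes of edge length $L\varepsilon$. For each cube $W$ meeting $\operatorname{pr}Z$, let $G_W$ be the set of midpoints of its $L^{2d}$ subcubes of edge length $\delta$.
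4. By enumeration find a smallest $C_W\subseteq G_W$ with $\min_{u\in C_W}\rho_0(u,v)\le\varepsilon-2\delta$ for all $v\in G_W$.
5. For each $W$ and $u\in C_W$, choose $q\in\mathcal F_0$ with $q\le b_0(u)$. Collect these points in $\mathcal F$.

**Output:** $\mathcal F$ and $E(\mathcal F-\varepsilon e,\mathrm{lub}(\mathcal F))$.

---

A set $\mathcal F_0$ as in line 1 always exists by compactness. By Lemma 2.1, for small $\delta$ it is delivered by the branch-and-bound method of [8] whenever that method terminates. Termination is guaranteed if the lower bounding procedure is convergent and feasible points can be computed in all sufficiently small boxes meeting $M$ [8, Theorem 8.5]. For fixed $m$, $L$ and $Z$, lines 2–5 take $O(\varepsilon^{-d}|\mathcal F_0|)$ arithmetic operations.

**Proposition 4.1** *Algorithm 1 returns an $\varepsilon$-approximation, and*

$$\limsup_{L\to\infty}\ \limsup_{\varepsilon\to0}\ \varepsilon^d|\mathcal F|\le d!\,\vartheta_d\,\mathcal A .$$

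*Proof* We have $\varphi\le\varphi_0\le\varphi+\delta$, and thus $|\rho_0-\rho|\le\delta$.

Let $y\in Y$ and $v=\operatorname{pr}y$. Some grid point lies within $\delta/2$ of $v$ in the maximum norm. By Lemma 2.2(b), some selected $u$ satisfies $\rho_0(u,v)\le\varepsilon-\delta$. Its point $q$ obeys

$$q\le b_0(u)\le b_0(v)+(\varepsilon-\delta)e\le b(v)+\varepsilon e\le y+\varepsilon e,$$

which is the first claim.

Let $n_L(\lambda)$ be the least cardinality of a set $C\subseteq W_L$ with $C+(1-5/L)K_\lambda\supseteq W_L$. This function is lower semicontinuous, and $K_\lambda\supseteq W_1$ gives $n_L(\lambda)\le(2L)^d$. Moreover,

$$\limsup_{L\to\infty}L^{-d}n_L(\lambda)\le d!\,\vartheta_d\,\lambda_1\cdots\lambda_m. \tag{7}$$

To see this, take $0<s<1$, a simplex $K\subseteq sK_\lambda$, and a periodic covering by translates of $K$. The translates based in $W_L$ cover all of $W_L$ except a boundary layer of bounded thickness. This layer needs only $O(L^{d-1})$ further points. Optimizing the covering, $K$ and $s$ proves (7), also when some $\lambda_j$ is zero.

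Now let $\lambda(v)$ exist, and let $W(v)$ be the tile containing $v$. Transfer a configuration attaining $n_L(\lambda(v))$ to $W(v)$, and move its points to nearest grid points. For small $\varepsilon$, each of the following steps costs at most $\delta$: replacing $\kappa_{\lambda(v)}$ by $\rho$, moving the points, and replacing $\rho$ by $\rho_0$. The resulting set is thus admissible in line 4, and $|C_{W(v)}|\le n_L(\lambda(v))$.

Put $C_W=\emptyset$ for unused tiles, and let $D$ be a large cube containing $\operatorname{pr}Z$ in its interior. For small $\varepsilon$,

$$\varepsilon^d|\mathcal F|\le L^{-d}\int_D|C_{W(v)}|\,dv .$$

The integrand is at most $L^{2d}$. Apply the reverse Fatou lemma first for $\varepsilon\to0$, and then for $L\to\infty$ using (7). □

We can now state the first main result.

**Theorem 4.2** *For every problem MOP and each $N\in\{N_{\mathcal F},N_{LB},N_{UB}\}$ we have*

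$$\lim_{\varepsilon\to0}\varepsilon^dN(\varepsilon)=d!\,\vartheta_d\,\mathcal A .$$

*Let $\mathcal A>0$, and consider admissible sets $\mathcal F$, $LB$ or $UB$ of cardinality $(1+o(1))N(\varepsilon)$. Then the empirical distributions of their projections converge weakly to the distribution with density $\omega/\mathcal A$.*

*Proof* Proposition 3.1 with $O=\mathbb R^d$ gives the lower bounds, in view of $N_{LB}\le N_{\mathcal F}$. Proposition 4.1 gives the upper bounds for $N_{\mathcal F}$ and $N_{LB}$.

For $N_{UB}$, carry out lines 3 and 4 with $\rho(v,u)$ in place of $\rho_0(u,v)$. The count in Proposition 4.1 remains valid with $-K_\lambda$ in place of $K_\lambda$. The selected points form a set $C$ with $Y_N\subseteq b(C)+\varepsilon e-\mathbb R^m_+$. No point of $Y$ lies strictly below a point of $\partial P$. Hence $E(Y,b(C)+\varepsilon e)$ is an enclosure of width at most $\varepsilon$.

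The last claim follows from Proposition 3.1 and the portmanteau theorem. For $\mathcal F$ we use $\operatorname{pr}(\mathcal F-\varepsilon e)=\operatorname{pr}\mathcal F$. □

## 5 The law for the volume

Put $r(v)=\max\{0,\min_j(\overline z_j-b_j(v))\}$. This function is continuous, has compact support, and is positive where $\omega>0$. For finite $C\subseteq\mathbb R^d$ let

$$\tau_C(v)=\min_{u\in C}\rho(u,v),\qquad I(C)=\int_{\mathbb R^d}\min\{\tau_C,r\}\,dv .$$

Integration along lines parallel to $e$ shows that $I(C)$ is the volume of $(P\cap Z)\setminus(b(C)+\mathbb R^m_+)$. We have $b(\operatorname{pr}q)\le q$ for $q\in Y$, and each $b(u)$ lies above a point of $Y_N$. Consequently

$$\Delta(\mathcal F)\ge I(\operatorname{pr}\mathcal F),\qquad\Delta(k)=\inf_{|C|\le k}I(C). \tag{8}$$

Abbreviate $c=(d!\,\eta_d)^{1/m}$. For a price $\alpha>0$ per point, the flat local problem has the value

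$$J_L(\lambda,\alpha)=L^{-d}\inf_{C\subseteq W_L}\Big(\alpha|C|+d\int_{W_L}\min_{u\in C}\kappa_\lambda(x-u)\,dx\Big).$$

Define $J'_L$ in the same way with the minimum over $u\in C\cup\partial W_L$. This is the firewall device from quantization theory [10].

**Lemma 5.1** *Both $J_L(\lambda,\alpha)$ and $J'_L(\lambda,\alpha)$ tend to $mc\,(\alpha\lambda_1\cdots\lambda_m)^{1/m}$ as $L\to\infty$.*

*Proof* The lower bound for $J_L$ is trivial unless $\lambda>0$. In that case, repeat $C$ periodically and write $\sigma$ and $\mu$ for its two values with respect to $K_\lambda$. The inequality of arithmetic and geometric means and (4) give

$$\alpha\sigma+d\mu\ge m(\alpha\sigma\mu^d)^{1/m}\ge mc\,(\alpha\lambda_1\cdots\lambda_m)^{1/m}.$$

For the upper bound, take a simplex $K\subseteq K_\lambda$ with $0\in\operatorname{int}K$ and a periodic set that nearly attains $\eta_d$. Dilate this set so that $\alpha\sigma=\mu$. Restrict it to $W_L$, and add a unit grid in a boundary layer of bounded thickness. The boundary costs $O(L^{d-1})$. Letting $\operatorname{vol}K$ approach $\operatorname{vol}K_\lambda\in(0,\infty]$ proves the claim for $J_L$.

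Finally, for fixed $s>0$ the set $\partial W_L$ has an $s$-net of size $O(L^{d-1})$. Hence $J'_L\le J_L\le J'_L+2ds+o(1)$. □

**Lemma 5.2**

*(a) Let $\alpha:\mathbb R^d\to(0,\infty)$ be bounded and uniformly continuous, and let $\varepsilon^d|C_\varepsilon|$ be bounded. Then*

$$\liminf_{\varepsilon\to0}\Big(\varepsilon^d\sum_{u\in C_\varepsilon}\alpha(u)+\frac d\varepsilon I(C_\varepsilon)\Big)\ge mc\int(\alpha\omega)^{1/m}\,dv .$$

*(b) There are sets $C_\varepsilon$ with $\varepsilon^d|C_\varepsilon|\to c\mathcal B$ and $\varepsilon^{-1}I(C_\varepsilon)\to c\mathcal B$.*

*Proof* (a) Fix $L$. Up to $o(1)$, the expression in parentheses is the integral over $v$ of

$$L^{-d}\Big(\alpha(v)\,|C_\varepsilon\cap(v+\varepsilon W_L)|+\frac d\varepsilon\int_{W_L}\min\{\tau_{C_\varepsilon},r\}(v+\varepsilon x)\,dx\Big). \tag{9}$$

Let $\omega(v)>0$. By Lemma 2.2(b), the distance $\rho$ from a point outside $v+\varepsilon W_L$ to a point inside is at least the distance from some boundary point of this cube. Furthermore, $r/\varepsilon\to\infty$ uniformly on the cube. By Lemma 2.2(c), the limit inferior of (9) is therefore at least $J'_L(\lambda(v),\alpha(v))$. Apply Fatou's lemma for $\varepsilon\to0$ and then for $L\to\infty$.

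(b) Cover the support of $r$ by tiles $W$ of edge length $L\varepsilon$. In each tile choose $C_W\subseteq W$ minimizing

$$|C_W|+d\,\varepsilon^{-m}\int_W\tau_{C_W}\,dv .$$

A grid of mesh $\varepsilon$ shows that the minimum is at most $mL^d$. For the tile containing a point $v$ at which $\lambda(v)$ exists, its limit superior is at most $L^dJ_L(\lambda(v),1)$, and we have $J_L(\lambda,1)\le m$. Apply the reverse Fatou lemma twice as in Proposition 4.1, and let $L$ grow sufficiently slowly as $\varepsilon\to0$. This yields sets $C_\varepsilon$ with

$$\limsup_{\varepsilon\to0}\big(\varepsilon^d|C_\varepsilon|+d\,\varepsilon^{-1}I(C_\varepsilon)\big)\le mc\mathcal B .$$

Let $(a,a')$ be an accumulation point of $(\varepsilon^d|C_\varepsilon|,\varepsilon^{-1}I(C_\varepsilon))$. By (a), $\alpha a+da'\ge mc\mathcal B\alpha^{1/m}$ holds for every constant $\alpha>0$, and we have equality at $\alpha=1$. Differentiating there gives $a=a'=c\mathcal B$. □

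**Theorem 5.3** *For every problem MOP and every box $Z$ with $Y\subseteq\operatorname{int}Z$ we have*

$$\lim_{k\to\infty}k\,\Delta(k)^d=d!\,\eta_d\,\mathcal B^m .$$

*If $\mathcal B>0$, $|\mathcal F_k|\le k$ and $\Delta(\mathcal F_k)=(1+o(1))\Delta(k)$, then the empirical distributions of $\operatorname{pr}\mathcal F_k$ converge weakly to the distribution with density $\omega^{1/m}/\mathcal B$.*

*Proof* Let $a>c\mathcal B$ and define $\varepsilon$ by $\varepsilon^dk=a$. For large $k$, the sets from Lemma 5.2(b) have at most $k$ elements. By (8), $\limsup k\Delta(k)^d\le a(c\mathcal B)^d$. Letting $a\downarrow c\mathcal B$ gives the upper bound.

For the remaining claims let $\mathcal B>0$ and $\varepsilon^dk=c\mathcal B$. Lemma 5.2(a) with $\alpha=1$ gives $\liminf\varepsilon^{-1}\Delta(k)\ge c\mathcal B$, which is the lower bound.

Next take $\alpha=1+s\psi$, where $\psi$ is bounded and uniformly continuous and $s>0$ is small. By (8) and the asymptotic optimality of $\mathcal F_k$,

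$$\liminf_{k\to\infty}\ \frac{s\mathcal B}k\sum_{q\in\mathcal F_k}\psi(\operatorname{pr}q)\ge m\int\big((1+s\psi)^{1/m}-1\big)\,\omega^{1/m}\,dv .$$

Divide by $s$, let $s\to0$, and repeat the argument with $-\psi$. This shows

$$\frac1k\sum_{q\in\mathcal F_k}\psi(\operatorname{pr}q)\to\frac1{\mathcal B}\int\psi\,\omega^{1/m}\,dv .$$

The choice $\psi=1$ gives $|\mathcal F_k|/k\to1$, and weak convergence follows. □

## 6 Determining and bounding the constants

Let $\Sigma(x)=x_1+\dots+x_d$ and $S=\{x\in\mathbb R^d_+\mid\Sigma(x)\le1\}$. If $\sigma(C)\operatorname{vol}S=1$, then $h(t)\ge1-t^d$. Integration gives the volume bound

$$\eta_d\ge(d/m)^d. \tag{10}$$

### 6.1 Two and three objectives

Clearly $\vartheta_1=1$, and $C=\mathbb Z$ attains (10), so that $\eta_1=1/2$. Januszewski [14] proved $\vartheta_2=3/2$. For $\eta_2$ we use a decomposition into staircases, as is done for lattices in [21] and for multiple coverings by triangles in [19].

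**Theorem 6.1** *We have $\eta_2=25/54$.*

*Proof* Let $C\subseteq\mathbb R^2$ be periodic, and order it lexicographically by $(\Sigma(u),u_1)$. Assign each $x$ to the largest $u\in C$ with $u\le x$. Then $\mu=\mu(C,S)$ is the mean of $\Sigma(x-u)$. The cell of $u$ is a bounded half-open staircase with lower left corner $u$. It has some number $k_u\ge1$ of outer corners and $k_u-1$ inner corners.

Let $z$ be an inner corner. The points immediately to the left of $z$ and immediately below $z$ lie in the cell of $u$, whereas $z$ lies in the cell of some $u'\ne u$. That cell contains the box $[u',z]$, so $z=u'$. Since $z$ also determines $u$, the mean of $k_u-1$ over a period is at most one.

Let $M_k$ be the maximum of $\int_T(1-\Sigma(x))\,dx$ over staircases $T$ at the origin with at most $k$ outer corners. It exists, since intersecting $T$ with $[0,1]^2$ does not decrease the integral.

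Suppose a maximizer has $j$ outer corners. Each of its $2j$ edges off the axes can be moved in both directions, so each has its midpoint on the line $\Sigma(x)=1$. All these edges then have the same length $s$, and $js+s/2=1$. Stationarity under dilation shows that the integral is one third of the area $j(j+1)s^2/2$. This value increases with $j$, and hence

$$M_k=\frac16\Big(1-\frac1{(2k+1)^2}\Big).$$

This sequence is increasing and concave, with $M_2=4/25$. Averaging over the cells yields $t-\mu\le\frac4{25}\sigma(C)t^3$ for all $t>0$. The choice $t^2=25/(12\sigma(C))$ gives $\sigma(C)\mu^2/2\ge25/54$.

Equality holds for $C=\{u\in\mathbb Z^2\mid u_1\equiv u_2\pmod 3\}$. Its cells consist of three unit squares, so that $\sigma(C)=1/3$ and $\mu=5/3$. □

The same lattice satisfies $C+3S=\mathbb R^2$ and hence also attains $\vartheta_2$.

### 6.2 Many objectives

In high dimensions, no periodic set leaves substantially less space uncovered than a random one. The proof uses Harris' inequality [12]: decreasing events of finitely many independent two-valued random variables are positively correlated.

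**Lemma 6.2** *Let $C$ be periodic, $\Lambda=\sigma(C)\operatorname{vol}S$ and $\beta=\exp(d^{-1/8}+d^{-1/2}/2)$. Then the proportion of space outside $C+S$ is at least*

$$\exp(-\beta\Lambda)-(1+\beta\Lambda)\exp(-d^{1/4}/2).$$

*Proof* Put $a=d^{-7/4}$ and $a_0=d^{-9/8}$. Let $y$ be uniform in a period cell. Independently, let $\xi$ have independent entries $\pm a$ with equal probabilities. Then $y+\xi$ is uniform modulo the period lattice.

For fixed $y$ let $C_y=\{u\in C\mid\Sigma(y-u)\le1+a_0\}$. For $u\in C_y$ put $p_u=\mathbb P(u\le y+\xi\mid y)$. Only finitely many $p_u$ are positive.

The point $y+\xi$ lies outside $C+S$ if $\Sigma(\xi)\ge-a_0$ and no $u\in C_y$ satisfies $u\le y+\xi$. By Hoeffding's inequality, the first condition fails with probability at most $\exp(-d^{1/4}/2)$. By Harris' inequality, the second has conditional probability at least

$$\prod_u(1-p_u)\ge\exp\Big(-\sum_up_u\Big)-\sum_up_u^2. \tag{11}$$

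For any fixed $\zeta\in\mathbb R^d$, the mean over $y$ of the number of $u\in C_y$ with $u\le y+\zeta$ equals

$$\Lambda\,(1+a_0+\Sigma(\zeta))_+^d\le\Lambda\exp\big(da_0+d\,\Sigma(\zeta)\big).$$

Taking $\zeta=\xi$ and using Hoeffding's lemma gives

$$\mathbb E\sum_up_u\le\Lambda\exp(da_0+d^3a^2/2)=\beta\Lambda .$$

Now take for $\zeta$ the componentwise minimum of two independent copies of $\xi$. Its entries lie in $[-a,a]$ and have mean $-a/2$. Therefore

$$\mathbb E\sum_up_u^2\le\beta\Lambda\exp(-d^2a/2)=\beta\Lambda\exp(-d^{1/4}/2).$$

Averaging (11) with Jensen's inequality completes the proof. □

**Theorem 6.3** *We have $\eta_d\le\Gamma(1+1/d)^d$ for all $d$, and $\lim_{d\to\infty}\eta_d=\exp(-\gamma)$.*

*Proof* The upper bound is Zador's random construction [23]. Place $d!\,L^d$ independent uniform points in $\mathbb R^d/L\mathbb Z^d$. Then $\sigma(C)\operatorname{vol}S=1$ and $\mathbb Eh(t)\le\exp(-t^d)$ for $t\le L$. The function $h$ is nonincreasing and vanishes for $t\ge dL$. Hence

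$$\mathbb E\,\mu(C,S)\le\Gamma(1+1/d)+dL\exp(-L^d),$$

and we let $L\to\infty$.

Conversely, let $C$ be any periodic set with $\sigma(C)\operatorname{vol}S=1$. After scaling, Lemma 6.2 bounds $h(t)$ from below with $\Lambda=t^d$. Integrating over the range $\beta t^d\le d$ gives, uniformly in $C$,

$$\mu(C,S)\ge\beta^{-1/d}\,\Gamma(1+1/d)-o(1/d).$$

Take the $d$-th power and use $\beta\to1$ as well as $\Gamma(1+1/d)^d\to\exp(-\gamma)$. □

It remains to connect the two constants. We exclude every point of a covering by its tightest coordinate, an idea that Bukh and Chao [4] use to find large empty boxes.

**Theorem 6.4** *We have $\vartheta_d\ge m\eta_d$ for all $d$. In particular, $\vartheta_d\ge(\exp(-\gamma)-o(1))\,m$ as $m\to\infty$.*

*Proof* Identify $\mathbb R^d$ with $H=\{x\in\mathbb R^m\mid e^\top x=0\}$, and let $K=\{x\in H\mid x\ge-e/m\}$. The sets $K_j=\{x\in K\mid x_j=\min_ix_i\}$ are simplices with vertex $0$ and volume $\operatorname{vol}(K)/m$.

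Let $C$ be periodic with $C+K=H$. For $y\in H$, let $t_j$ be the least $t\ge0$ with $y\in C+tK_j$. Put $z=y+(t_1,\dots,t_m)/m$ and $\bar t=e^\top z=\frac1m\sum_jt_j$.

Given $u\in C$, choose $j$ minimizing $y_j-u_j$. Then $y-u\in m(u_j-y_j)K_j$, and thus $z_j\le u_j$. So no $u\in C$ satisfies $u<z$.

On the other hand, $z-\bar te/m$ lies in $u+K$ for some $u\in C$, that is, $z\ge u+(\bar t-1)e/m$. It follows that $\bar t\le1$.

Averaging over $y$, we find an index $j$ with $\mu(C,K_j)\le1$. The definition of $\eta_d$ now gives $\eta_d\le\sigma(C)\operatorname{vol}(K)/m$. The second claim follows from Theorem 6.3. □

Inserting (10) into Theorem 6.4 recovers the bound of [25].

## 7 The hardest problems

In this section we assume $Y\subseteq[0,1]^m$ and write $Q=(0,1)^m$. Almost everywhere on a level set of $b_j$, the gradient of $b_j$ vanishes, which means $\lambda_j=1$ and $\omega=0$. Hence only $D_Q=\{v\mid b(v)\in Q\}$ contributes to $\mathcal A$ and $\mathcal B$.

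A line parallel to the $j$-th axis meets $\partial P$ in a possibly empty interval. Since $\partial P$ has volume zero, almost every such line meets it at most once. We also have $\lambda_j\,dv=\nu_j\,d\mathcal H^d$. By the area formula, integration against $\lambda_j\,dv$ is therefore Lebesgue integration over the projection along the $j$-th axis. In particular, $\int_{D_Q}\lambda_j\,dv\le1$ and $\operatorname{vol}D_Q\le m$.

**Lemma 7.1** *Let $U:Q\to\mathbb R^m_+$ be continuously differentiable. For each $j$, let $\partial_jU_j$ be integrable and let $U_j\to0$ as $y_j\to0$. Then*

$$\int_{D_Q}\lambda(v)^\top U(b(v))\,dv\le\int_{Q\setminus P}\operatorname{div}U\le\int_Q(\operatorname{div}U)_+ .$$

*Proof* A line parallel to the $j$-th axis meets $Q\setminus P$ in an interval $(0,s)$, possibly empty. The integral of $\partial_jU_j$ over this interval is nonnegative. If the line crosses $\partial P$ at a single point of $Q$, the integral equals the value of $U_j$ there. Integrate over the lines and sum over $j$. □

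Let $\Phi$ denote the standard normal distribution function.

**Theorem 7.2** *Let $Y\subseteq[0,1]^m$.*

*(a) We have $\mathcal B\le m^{-1/2}(m/d)^{d/2}$. Equality holds if $Y$ is the closure of $\{y\in Q\mid\sum_j\Phi^{-1}(y_j)=0\}$.*

*(b) As $m\to\infty$, the supremum of $d!\,\mathcal A$ over all such problems is $(\sqrt{12}+o(1))\exp(-m)$. It is attained asymptotically by $Y=\{y\in[0,1]^m\mid e^\top y=m/2\}$.*

*Proof* (a) Put $x_j=\Phi^{-1}(y_j)$ and $U_j=\Phi'(x_j)\prod_i\Phi'(x_i)^{-1/m}$. Then $\prod_jU_j=1$, and thus $\lambda^\top U\ge m\,\omega^{1/m}$. Moreover,

$$\partial_jU_j=-\frac dm\,x_j\prod_i\Phi'(x_i)^{-1/m}.$$

Lemma 7.1 and the substitution $y_j=\Phi(x_j)$ give

$$m\mathcal B\le\frac dm\,(2\pi)^{-d/2}\int_{\mathbb R^m}(-e^\top x)_+\exp\Big(-\frac{d}{2m}\|x\|_2^2\Big)dx=\sqrt m\,(m/d)^{d/2}.$$

For the stated front, $Q\setminus P$ is the set where $\operatorname{div}U>0$, and every axis-parallel line through $Q$ crosses the front. Also $\lambda_j$ is proportional to $1/U_j$. Hence all inequalities are equalities.

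(b) Put $U_j=y_j(1-y_j)$, so that $\operatorname{div}U=m-2e^\top y$. Lemma 7.1 and the central limit theorem give

$$\int_{D_Q}\lambda^\top U\,dv\le(1+o(1))\sqrt{m/(6\pi)}. \tag{12}$$

Fix $0<s<1/6$ and recall that $\omega\le m^{-m}$. We split $D_Q$ into three parts.

The points with $\omega\le m^{-m-1}$ contribute at most $m^{-m}$ to $\mathcal A$.

Consider next the points with $\sum_iU_i<m(1/6-s)$. The mean of $U_i$ over $[0,1]$ is $1/6$. By Hoeffding's inequality, the projection of these points along any axis has volume exponentially small in $m$. Summing over the axes shows that they form a subset of $D_Q$ of measure $o(1)$.

At the remaining points $\frac1m\sum_j\ln\frac1{m\lambda_j}\le\frac{\ln m}m$. Pinsker's inequality then gives $\|\lambda-e/m\|_1\le\sqrt{2\ln m/m}$, and therefore $\lambda^\top U\ge1/6-s-o(1)$. Their measure is thus bounded by means of (12).

Since $s$ is arbitrary, we obtain uniformly in $Y$ that

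$$\mathcal A\le(1+o(1))\,m^{-m}\sqrt{6m/\pi}.$$

On the stated linear front $\lambda=e/m$. By the local limit theorem, its projection along an axis has volume $(1+o(1))\sqrt{6/(\pi m)}$, so it attains this bound. Stirling's formula completes the proof. □

Rogers [18] proved $\vartheta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$. Together with Theorems 4.2, 6.4 and 7.2, this yields

$$(\sqrt{12}\exp(-\gamma)-o(1))\,m\ \le\ \exp(m)\sup_{Y\subseteq[0,1]^m}\ \lim_{\varepsilon\to0}\varepsilon^dN(\varepsilon)\ \le\ (\sqrt{12}+o(1))\,m\ln m .$$

The exponential growth anticipated in [8] is thus unavoidable, and its base is $1/(\exp(1)\,\varepsilon)$. For every fixed problem and sufficiently small $\varepsilon$, the grid bound $\varepsilon^{-d}$ is too large by a factor exponential in $m$.

## 8 Illustrations

**Example 8.1** For a biobjective front of slope $-p(y_1)$ we have $\mathcal A=\int p/(1+p)\,dy_1$. The nondominated set of the test problem Constr-Ex in [8] is given by $y_2=7/y_1-9$ on $[7/18,2/3]$ and by $y_2=1/y_1$ on $[2/3,1]$. Hence

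$$\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=\int_{7/18}^{2/3}\frac{7\,dt}{7+t^2}+\int_{2/3}^1\frac{dt}{1+t^2}\approx0.464 .$$

At $\varepsilon=0.05$ the leading term is about $9.3$, whereas the run reported in [8] ends with 34 points.

**Example 8.2** For $Y=\{y\in\mathbb R^3_+\mid y_1+y_2+y_3=1\}$ we have $\mathcal A=1/18$ and $\mathcal B=1/2$. Consequently

$$N(\varepsilon)\sim\frac1{6\varepsilon^2},\qquad\Delta(k)\sim\frac5{6\sqrt{6k}} .$$

The customary uniform simplex grid [5] corresponds to $C=\mathbb Z^2$ in Sect. 6.1. It has the values $2$ and $1/2$ in place of $3/2$ and $25/54$. Asymptotically it needs one third more points than necessary for a given width, and 8% more for a given volume.

## 9 Final remarks

For positive objectives, Theorem 4.2 applied to $\ln f_1,\dots,\ln f_m$ also gives the asymptotic size of smallest multiplicative $(1+\varepsilon)$-approximations in the sense of [7,17].

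The results have the following limitations.

- If $\mathcal A=0$, for instance when $Y_N$ has dimension below $d$, they only state $N(\varepsilon)=o(\varepsilon^{-d})$ and $\Delta(k)=o(k^{-1/d})$.
- The limits are not uniform in the problem. If $Y$ is a stable subset of a grid of mesh slightly above $\varepsilon$, an $\varepsilon$-approximation has to retain all of its points.
- The numbers $|LB|$ and $|UB|$ are minimized separately. We do not bound the number of branch-and-bound nodes or the size of $\mathrm{lub}(\mathcal F)$; for the latter see [6,15,16].

Finally, we have not determined $\vartheta_d$ or $\eta_d$ for any fixed $d\ge3$. For four objectives it is known that $27/16\le\vartheta_3\le125/63$ [22,25], and for large $m$ a factor of order $\ln m$ remains open. By Theorem 4.2, computing $\lim\varepsilon^dN(\varepsilon)$ for a single problem with $\mathcal A>0$ is equivalent to finding the thinnest translative covering of space by simplices.
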